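\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\newcommand{\dv}{\mathit{div}}
\newtheorem{fact}{Fact}
\DontPrintSemicolon

\begin{document}
\pagestyle{plain}

\title{Avoiding outliers that cannot be found: robust max-min diversification under weak separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Robust max-min diversification asks for $k$ out of $n$ points of a metric space with the largest possible minimum distance $\ell$, avoiding the $z$ points farthest from their nearest neighbors (the outliers). Known algorithms assume that nearest-neighbor distances are at least $\alpha\ell$ for outliers and at most $\beta\ell$ for the other points, with $\alpha>1$. We study the case $\beta<\alpha\le 1/2$, where finding the outliers takes quadratic time and, in a stream, linear memory. We show that they can nevertheless be avoided, and we determine the best approximation ratio for all such $\alpha$ and $\beta$. In subquadratic time, or in two or more passes with sublinear memory, it is $2$ if $\beta<\alpha^2$, and it jumps to $1/\alpha$ when $\beta\ge\alpha^2$. In one pass it is $2/(1-2\beta)$ if $\beta<\alpha^2$, and we give an exact formula for the remaining range as well. One pass also needs randomness: however small $\beta$ is, no deterministic algorithm with sublinear memory beats $1/(\alpha-\beta)$. Our sequential algorithm takes $O((k+z)n)$ time. Our streaming algorithms come within $\varepsilon$ of the optimal ratios with memory independent of $n$, of the aspect ratio and of the doubling dimension.
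\end{abstract}

\section{Introduction}

In \emph{max-min diversification}, one is given a set $X$ of $n$ points of a metric space and looks for $k$ of them whose smallest pairwise distance is as large as possible. The farthest-first traversal, known as \emph{GMM}, gives a $2$-approximation in $O(kn)$ time, and any better ratio is NP-hard to attain \cite{Gonzalez85,Ravi94}.

The objective rewards isolated points, which are often noise. The robust formulation of Amagata \cite{Amagata23} therefore forbids the $z$ points with the largest nearest-neighbor distances, called \emph{outliers}. Let $\ell$ be the optimum over the other points, the \emph{inliers}. The problem has been studied under a \emph{separation assumption}: the nearest-neighbor distance is at least $\alpha\ell$ for each outlier and at most $\beta\ell$ for each inlier, where $\alpha>1$.

The condition $\alpha>1$ is demanding. For $k=2$, it says that the distance from each outlier to the rest of the data exceeds the diameter of the inliers, so it excludes a stray point lying between two dense clusters. Such a dataset has a small $\alpha$, although $\beta$ may be much smaller still. For small $\alpha$, as we will see, no efficient algorithm can compute the set of outliers. The problem, however, only asks for $k$ points that are not outliers. This paper answers the following question: \emph{how diverse a set of inliers can be computed when the outliers cannot be found?}

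\subsection{Previous work}

Without outliers, one pass suffices for a $(2+\varepsilon)$-approximation, through coresets in doubling spaces \cite{CPPU17} or through greedy selection with guessed thresholds in general metrics \cite{Borassi19,Wang22}.

With outliers and $\alpha>1$, Amagata \cite{Amagata23} proved that $k+z$ iterations of GMM collect all the outliers, and derived a $2$-approximation in $O((k+z)n)$ time. Pietracaprina, Pucci and Zanon \cite{PPZ26} pointed out flaws in the streaming algorithm of \cite{Amagata23} and introduced $\beta$ as a separate parameter. They gave a deterministic one-pass $(2+\varepsilon)$-approximation with memory $(k+z)\,O(1/\varepsilon)^D$, where $D$ is the doubling dimension and $\varepsilon=O(\alpha-\beta)$. Their streaming analysis uses only the gap $\alpha-\beta$, so it carries over to small $\alpha$. But their algorithm identifies all the outliers, and in general metrics, where $D$ can be of order $\log n$, its memory is linear. We know of no previous result for small $\alpha$ in general metrics.

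We use two ideas from deletion-robust submodular maximization: a cascade of disjoint greedy solutions \cite{MKK17}, and random selection from a large pool of candidates \cite{KZK17}. There, the forbidden elements are revealed before the solution is extracted. Here they are never revealed, and the threshold that distinguishes them depends on $\ell$, which depends in turn on which points are forbidden. To handle unknown scales we use the doubling algorithm of \cite{CCFM04} and parallel guesses started from a summary, in the manner of \cite{MK08,Guha09}.

\subsection{Our contribution}

Let $0<\beta<\alpha\le1/2$, put $\gamma=\min\{\beta/\alpha,\,2\alpha\}$, and define
\[
\rho=\begin{cases}2&\text{if }\beta<\alpha^2,\\[2pt] 1/\alpha&\text{if }\beta\ge\alpha^2,\end{cases}
\qquad
\rho_1=\begin{cases}\frac{2}{1-2\beta}&\text{if }\beta<\alpha^2,\\[4pt]
\max\left\{\frac{2}{1-2\beta},\frac{1}{\alpha-\beta\gamma}\right\}&\text{if }\beta\ge\alpha^2.\end{cases}
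\]
We prove that these are the optimal ratios in general metric spaces.

\begin{itemize}
\item \emph{Sequential algorithms.} Ratio $\rho$ is attained deterministically in $O((k+z)n)$ time (Theorem~\ref{thm:seq}). Any smaller ratio needs $\Omega(n^2)$ distance evaluations (Theorem~\ref{thm:lbmulti}).
\item \emph{Two or more passes.} Ratio $\rho+\varepsilon$ is attained deterministically in two passes with memory $O(kz\,\varepsilon^{-1}\log(1/\varepsilon))$ (Theorem~\ref{thm:two}). Any ratio below $\rho$ needs $\Omega(n/p)$ bits in $p$ passes (Theorem~\ref{thm:lbmulti}).
\item \emph{One pass.} Ratio $\rho_1+\varepsilon$ is attained with probability $1-\delta$ and memory $O((kz/\delta)\,\varepsilon^{-2}\log(1/\varepsilon))$ (Theorem~\ref{thm:one}). Any ratio below $\rho_1$ needs $\Omega(n)$ bits (Theorem~\ref{thm:lbone}).
\item \emph{The role of randomness.} A deterministic one-pass algorithm needs $\Omega(n)$ bits for any ratio below $1/(\alpha-\beta)$ (Theorem~\ref{thm:lbdet}). When $\beta<\alpha^2<1/4$, the factor $z/\delta$ in our memory bound is necessary (Theorem~\ref{thm:lbdelta}).
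\end{itemize}

For instance, let $\alpha=0.1$. If $\beta=0.009$, one randomized pass gives ratio $2.04$, while one deterministic pass cannot give $10.9$. If $\beta=0.01$, no constant number of passes gives a ratio below $10$. All the lower bounds are unconditional.

\medskip\noindent
\textbf{Organization of the paper.} Section~\ref{sec:prelim} fixes the notation and the basic tools. Sections~\ref{sec:seq} and~\ref{sec:stream} give the sequential and the streaming algorithms, and Section~\ref{sec:lb} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a set of $n$ points of a metric space with distance $d$. We write $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\varnothing)=\infty$, and $[N]=\{1,\dots,N\}$.

\subsection{Problem definition}

The \emph{diversity} $\dv(S)$ is the smallest distance between two distinct points of $S$. The \emph{isolation} of $x\in X$ is $\nu(x)=d(x,X\setminus\{x\})$. Let $k\ge2$ and $z\ge1$, with $k+z\le n$. The set $X_{out}$ of outliers consists of the $z$ most isolated points, and $X_{in}=X\setminus X_{out}$. We write $\ell$ (denoted by $\ell^*_k$ in \cite{PPZ26}) for the largest diversity of $k$ inliers. A \emph{$c$-approximation} is a set of exactly $k$ inliers with diversity at least $\ell/c$. The instance is \emph{separated} if
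\[
\nu(x)\ge\alpha\ell\quad\forall x\in X_{out},\qquad\qquad
\nu(x)\le\beta\ell\quad\forall x\in X_{in}.
\]
Throughout, $0<\beta<\alpha\le1/2$ are constants, on which asymptotic bounds may depend. An algorithm is given $k,z,\alpha,\beta$, but not $\ell$, and has to work only on separated instances.

\subsection{Covering properties}

\begin{lemma}\label{lem:cover}
Let $X$ be separated and let $F\subseteq X$.
\begin{enumerate}
\item[(a)] If $|F|<k$, some inlier is at distance at least $\ell/2$ from $F$.
\item[(b)] If $|F|<k+z$, some point of $X$ is at distance at least $\alpha\ell$ from $F$.
\item[(c)] If $|F|=k+z$, the $k$ least isolated points of $F$ are inliers. Hence $\dv(F)\le\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each point of $F$ is at distance less than $\ell/2$ from at most one point of an optimal solution, which gives (a). For (b), any outlier outside $F$ will do. If there is none, apply (a) to $F\setminus X_{out}$. The resulting inlier is at distance at least $\ell/2\ge\alpha\ell$ from that set, and at least $\alpha\ell$ from every outlier. Finally, (c) holds because $F$ has at most $z$ outliers, each more isolated than every inlier. \qed
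\end{proof}

GMM starts from an arbitrary point and repeatedly adds the point farthest from those already chosen. By Lemma~\ref{lem:cover}(a), its first $k$ points on input $X_{in}$ are a $2$-approximation.

\subsection{Models and tools}

A sequential algorithm evaluates a distance in unit time. A streaming algorithm reads $X$ in an arbitrary order, fixed independently of its random choices. In upper bounds, memory counts stored points and numbers. In streaming lower bounds it counts bits, and the algorithm may be any automaton with $2^s$ states and free random bits, required to work on streams of at most $n$ points. These points come from a metric space of size polynomial in $n$ that is known in advance. We use the following classical results.

\begin{fact}[\cite{KS92,Razborov92}]\label{fact:disj}
If two players hold $A,B\subseteq[N]$ with $|A\cap B|\le1$, deciding with probability $2/3$ whether $A\cap B=\varnothing$ takes $\Omega(N)$ bits of communication.
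\end{fact}

\begin{fact}[\cite{Sauer72}]\label{fact:sauer}
If a family $\mathcal F$ has more than $\sum_{i\le t}\binom{|U|}{i}$ subsets of $U$, it \emph{shatters} some $U'\subseteq U$ with $|U'|>t$: every subset of $U'$ equals $A\cap U'$ for some $A\in\mathcal F$.
\end{fact}

\section{Sequential algorithm}\label{sec:seq}

Under weak separation, $k+z$ iterations of GMM may miss some outliers. They still estimate $\ell$ within a factor $1/\alpha$. The isolations of outliers and inliers differ by a factor at least $\alpha/\beta$, so this estimate is enough to classify any given point when $1/\alpha<\alpha/\beta$. This is the origin of the threshold $\beta=\alpha^2$.

\medskip
\begin{algorithm}[H]
\caption{\textsc{TestedGMM}$(X,k,z)$}\label{alg:seq}
$T\gets$ the first $k+z$ points chosen by GMM on $X$;\quad $r\gets\dv(T)$\;
\lIf{$\beta\ge\alpha^2$}{\Return the $k$ least isolated points of $T$}
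Run GMM again. Before adding a point $x$, compute $\nu(x)$, and if $\nu(x)\ge\alpha r$ delete $x$ from the candidates instead\;
\Return the first $k$ points added\;
\end{algorithm}

\begin{theorem}\label{thm:seq}
Algorithm~\ref{alg:seq} returns a $\rho$-approximation in $O((k+z)n)$ time.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:cover}(b,c) gives $\alpha\ell\le r\le\ell$ and settles the case $\beta\ge\alpha^2$. If $\beta<\alpha^2$, then $\beta\ell<\alpha r\le\alpha\ell$, so a point fails the test exactly when it is an outlier. The second run is thus a run of GMM on $X_{in}$. It examines at most $k+z$ points, and each is selected and tested in $O(n)$ time. \qed
\end{proof}

\section{Streaming algorithms}\label{sec:stream}

Let $\varepsilon,\delta\in(0,1/2)$. Both algorithms use a parameter $\eta=\Theta(\varepsilon)$ and the values
\[
a=\alpha-\eta,\qquad b=\beta+\eta,\qquad h=1/2-\eta .
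\]
We take $\eta$ small enough that $b<a$ and, if $\beta<\alpha^2$, that $(1+\eta)b<a^2$.

\subsection{Maintaining the scales}

A \emph{scale} is an integer power $\tau$ of $1+\eta$. Each algorithm runs one copy of a procedure for each of a few scales. To choose them, we maintain a value $R$, initially $0$, and an implicit clustering of the points read so far, with a set $C$ of centers.

A new point joins the cluster of a center within distance $R$ if there is one, and becomes a center otherwise. When $|C|$ reaches $k+z$, we perform a \emph{raise}. We set $R\gets2\dv(C)$, keep a maximal subset of $C$ with pairwise distances greater than $R$, and merge the cluster of every other center into that of a kept center within distance $R$. Each cluster with more than one point also stores one point besides its center. The centers and these \emph{companions} form the \emph{summary}.

Centers are more than $R$ apart, so a raise more than doubles $R$. By induction, every point is within $2R$ of its center. A raise removes at least one center, so $|C|<k+z$ at the end. By Lemma~\ref{lem:cover}(b,c), the final value $R_f$ satisfies
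\begin{equation}\label{eq:R}
\alpha\ell/2\le R_f\le2\ell .
\end{equation}

Let $\kappa=(a-b)/4$ and $K=8/(\alpha\eta)$. We keep a copy running for each scale in $[\kappa R,KR]$, so there are $O(\varepsilon^{-1}\log(1/\varepsilon))$ copies at any time. When a raise brings $\tau$ into this interval, its copy is fed the summary as it was just before the raise, and then the rest of the stream. Let $Y_\tau\subseteq X$ be the set it receives. At the end we use only the set $\Gamma$ of scales in $[\kappa R_f,2R_f/\alpha]$. Its size is at most $m=1+\log_{1+\eta}(2/(\alpha\kappa))=O(1/\varepsilon)$, and by \eqref{eq:R} it includes all scales in $[(a-b)\ell/2,\ell]$. Below, inliers and outliers are always those of $X$.

\begin{lemma}\label{lem:Y}
For every $\tau\in\Gamma$ and $F\subseteq X$, the following properties hold.
\begin{description}
\item[(P1)] $X_{out}\subseteq Y_\tau$, and each inlier in $Y_\tau$ has another point of $Y_\tau$ within $b\ell$.
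\item[(P2)] If $|F|<k$, some inlier in $Y_\tau$ is at distance at least $h\ell$ from $F$.
\item[(P3)] If $|F|<k+z$, some point of $Y_\tau$ is at distance at least $a\ell$ from $F$.
\end{description}
\end{lemma}
\begin{proof}
Just before the raise that started $\tau$, we had $KR<\tau$. The clusters then had radius less than $2\tau/K\le4R_f/(\alpha K)\le\eta\ell$. So each point of $X\setminus Y_\tau$ is within $\eta\ell<\alpha\ell$ of its center, which lies in $Y_\tau$, and both points are inliers. This gives $X_{out}\subseteq Y_\tau$ and, with Lemma~\ref{lem:cover}(a,b), it gives P2 and P3.

Let $x\in Y_\tau$ be an inlier whose nearest neighbor is not in $Y_\tau$, and let $c$ be the center of that neighbor. If $c\ne x$, then $d(x,c)\le b\ell$. If $c=x$, then $x$ has a companion in $Y_\tau$ within $\eta\ell$. \qed
\end{proof}

\subsection{Two passes}

In the first pass, the copy for $\tau$ maintains a set $T$, to which it adds $x$ whenever $|T|<k+z$ and $d(x,T)\ge\tau$. Independently, it maintains disjoint sets $G_0,\dots,G_z$, adding $x$ to the first $G_j$ with $|G_j|<k$ and $d(x,G_j)\ge\tau$, if any. The second pass computes the isolation of every stored point.

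\begin{theorem}\label{thm:two}
A $(\rho+\varepsilon)$-approximation can be computed deterministically in two passes with memory $O(kz\,\varepsilon^{-1}\log(1/\varepsilon))$.
\end{theorem}
\begin{proof}
Let $r$ be the largest scale of $\Gamma$ at which $|T|=k+z$. By P3 and Lemma~\ref{lem:cover}(c), $a\ell/(1+\eta)\le r\le\ell$, and the $k$ least isolated points of that $T$ are a $(1+\eta)/a$-approximation.

If $\beta<\alpha^2$, then $\beta\ell<ar\le\alpha\ell$, so a stored point is an inlier exactly when its isolation is below $ar$. For each $\tau\in\Gamma$, pick a $G_j$ with no outliers and extend it greedily with stored inliers, up to size $k$, keeping all distances at least $\tau$. Suppose that $\tau\le h\ell$ and that the result $F$ has fewer than $k$ points. By P2, some inlier $o\in Y_\tau$ has $d(o,F)\ge\tau$. Since $G_j$ could have accepted $o$ on arrival, $o$ was stored, and the extension would have added it. Hence the largest scale that yields $k$ points gives a $(1+\eta)/h$-approximation. In both cases the ratio is $\rho+O(\eta)$. \qed
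\end{proof}

\subsection{One pass}

In one pass, the only near neighbor of an inlier may have been discarded before the inlier arrives, so isolations cannot be computed. However, a random member of a large pool is probably an inlier. Let $B=\lceil kzm/\delta\rceil$. The copy for $\tau$ runs Algorithm~\ref{alg:sieve}.

\medskip
\begin{algorithm}[H]
\caption{\textsc{Sieve}$(\tau)$}\label{alg:sieve}
$S\gets\varnothing$;\quad $W\gets\varnothing$\;
\ForEach{$x\in Y_\tau$, as long as $|S|<k$}{
  \lIf{$d(x,S)\ge\tau$}{add $x$ to $W$}
  \If{$|W|=B$}{
    add a uniformly random point of $W$ to $S$\;
    $W\gets\{w\in W: d(w,S)\ge\tau\}$\;
  }
}
\end{algorithm}
\medskip

The points of $S$ are at least $\tau$ apart. If $|S|<k$ at the end, then
\begin{equation}\label{eq:W}
W=\{y\in Y_\tau: d(y,S)\ge\tau\}.
\end{equation}
Call a run \emph{clean} if $S\subseteq X_{in}$ for every $\tau\in\Gamma$. The set $\Gamma$ does not depend on the random choices, and each draw is an outlier with probability at most $z/B$. So the run is clean with probability at least $1-kmz/B\ge1-\delta$.

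It remains to complete some $S$ with points of $W$ that are provably inliers. For each scale, Algorithm~\ref{alg:extract} builds a candidate $A_\tau$ and an upper bound $\theta_\tau$ on the isolation of the points of $A_\tau\setminus S$. It also builds a lower bound $L$ on $\ell$. For this it uses the separation assumption in reverse: if $z+1$ points are all known to be isolated, one of them is an inlier, and so $\ell$ must be large.

\medskip
\begin{algorithm}[H]
\caption{\textsc{Extract}()}\label{alg:extract}
$L\gets0$\;
\ForEach{$\tau\in\Gamma$, with final sets $S$ and $W$}{
  \uIf{$|S|=k$}{$A_\tau\gets S$;\quad $\theta_\tau\gets0$;\quad $L\gets\max\{L,\tau\}$\;}
  \Else{
    For $w\in W$, let $\mu(w)=d(w,W\setminus\{w\})$ and $\lambda(w)=\min\{\mu(w),\,d(w,S)-\tau\}$\;
    $E\gets$ a list of the points of $S$;\quad $\theta_\tau\gets\infty$\;
    Scan $W$ by nondecreasing $\mu$, appending $w$ to $E$ if $d(w,E)\ge\tau$\;
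    \lIf{$|E|\ge k$}{$A_\tau\gets\{E[1],\dots,E[k]\}$;\quad $\theta_\tau\gets\mu(E[k])$}
    \lIf{$|E|\ge k+z$}{$L\gets\max\{L,\tau\}$}
    \lIf{$|W|>z$}{$L\gets\max\{L,\lambda_\tau/b\}$, where $\lambda_\tau$ is the $(z+1)$-st largest of the values $\lambda(w)$}
  }
}
Call $\tau\in\Gamma$ \emph{accepted} if $\theta_\tau<aL$ or $\tau\le(h-b)L$\;
\Return $A_\tau$ for the largest accepted $\tau$\;
\end{algorithm}

\begin{lemma}\label{lem:L}
In a clean run, $a\ell/(1+\eta)\le L\le\ell$.
\end{lemma}
\begin{proof}
Consider a scale with $|S|<k$ and an inlier $w\in W$. The neighbor of $w$ given by P1 is either in $W$ or, by \eqref{eq:W}, at distance less than $\tau$ from $S$. Hence
\begin{equation}\label{eq:alt}
\mu(w)\le b\ell\qquad\text{or}\qquad d(w,S)<\tau+b\ell .
\end{equation}
Either way $\lambda(w)\le b\ell$. Any $z+1$ points include an inlier, so $\lambda_\tau/b\le\ell$. If $|S|=k$ or $|E|\ge k+z$, there are $k$ inliers at least $\tau$ apart, so $\tau\le\ell$. Thus $L\le\ell$.

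Now take the scale $\tau\in(a\ell/(1+\eta),a\ell]$. If $|S|<k$, every point of $Y_\tau$ is at distance less than $\tau$ from the final list $E$, so $|E|\ge k+z$ by P3. In both cases $L\ge\tau$. \qed
\end{proof}

The next lemma shows that small scales produce good candidates, and that a large $\theta_\tau$ forces a large $L$.

\begin{lemma}\label{lem:theta}
In a clean run, let $\tau\in\Gamma$ satisfy $\tau\le(h-b)\ell$. Then $A_\tau$ is defined and $\theta_\tau\le b\ell$. If also $\tau\le a\ell$, then $bL\ge\min\{\theta_\tau,\,a\ell-\tau\}$.
\end{lemma}
\begin{proof}
The claims are trivial if $|S|=k$, so assume $|S|<k$. Let $F\supseteq S$ consist of the first $\min\{k-1,|E|\}$ points of the final list $E$. By P2, some inlier $o\in Y_\tau$ has $d(o,F)\ge h\ell\ge\tau+b\ell$. Then $o\in W$ by \eqref{eq:W}, and $\mu(o)\le b\ell$ by \eqref{eq:alt}. If the list has fewer than $k$ points when $o$ is scanned, it is contained in $F$, so $o$ is appended; as $o\notin F$, it becomes $E[k]$. Otherwise $E[k]$ was scanned before $o$. In both cases $\theta_\tau\le\mu(o)\le b\ell$.

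Suppose also that $\tau\le a\ell$. Every outlier $x$ lies in $Y_\tau\setminus S$, so $d(x,S)\ge a\ell$, $x\in W$, and $\mu(x)\ge a\ell>\theta_\tau$. Likewise $d(o,S)\ge h\ell\ge a\ell$ and $\mu(o)\ge\theta_\tau$. These $z+1$ points show that $bL\ge\lambda_\tau\ge\min\{\theta_\tau,a\ell-\tau\}$. \qed
\end{proof}

We can now prove our main algorithmic result.

\begin{theorem}\label{thm:one}
With probability at least $1-\delta$, Algorithms~\ref{alg:sieve} and~\ref{alg:extract} return a $(\rho_1+\varepsilon)$-approximation. They use one pass and memory $O((kz/\delta)\,\varepsilon^{-2}\log(1/\varepsilon))$.
\end{theorem}
\begin{proof}
Each copy stores at most $k+B$ points, which gives the memory bound. Assume that the run is clean. By Lemmas~\ref{lem:L} and~\ref{lem:theta}, either acceptance condition implies that $A_\tau$ is defined and $\theta_\tau<a\ell$. Every $w\in A_\tau\setminus S$ then has $\nu(w)\le\mu(w)<\alpha\ell$. So an accepted scale $\tau$ yields $k$ inliers of diversity at least $\tau$.

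Let $g=\min\{b/a,\,a/h\}$. Define $\sigma=h-b$ if $\beta<\alpha^2$, and $\sigma=\min\{h-b,\,a-bg\}$ otherwise. Since $\sigma\ge a-b$, the scale $\tau\in[\sigma\ell/(1+\eta),\sigma\ell)$ belongs to $\Gamma$, and $\theta_\tau\le b\ell$ by Lemma~\ref{lem:theta}. We show that $\tau$ is accepted.

If $\beta<\alpha^2$, Lemma~\ref{lem:L} gives $\theta_\tau\le b\ell<a^2\ell/(1+\eta)\le aL$.

If $\beta\ge\alpha^2$, then $\tau<a\ell$, so $bL\ge\theta_\tau$ or $bL\ge a\ell-\tau$ by Lemma~\ref{lem:theta}. In the former case $aL>\theta_\tau$. In the latter, $L>g\ell$ because $\tau<(a-bg)\ell$. If $g=b/a$, this gives $aL>b\ell\ge\theta_\tau$. If $g=a/h$, it gives $(h-b)L>(a-bg)\ell>\tau$.

The ratio is therefore at most $(1+\eta)/\sigma=\rho_1+O(\eta)$. \qed
\end{proof}

A copy compares each point it receives with at most $k$ selected points, and each raise more than doubles $R$. Hence, on streams that are long compared with $(k+z)^2$ times the logarithm of the aspect ratio, the amortized update time is $O(z+k\,\varepsilon^{-1}\log(1/\varepsilon))$. The time for \textsc{Extract} is at most quadratic in the memory.

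\section{Lower bounds}\label{sec:lb}

An algorithm \emph{beats} $c$ if, on every separated instance, it returns $k$ inliers of diversity greater than $\ell/c$. Unless stated otherwise, it may be randomized with success probability $2/3$, and $k\ge2$ and $z\ge2$ are arbitrary fixed integers. Any algorithm with ratio below $c$ beats $c$.

\emph{Copies} of a point are at a sufficiently small distance $\xi>0$ from one another and inherit all its other distances. A \emph{doubled} point is always inserted as two copies. We describe instances of diameter at most $1$, with $k=2$ and $z_0\le z$ outliers. For general $k$ and $z$, append $k-2$ doubled points and $z-z_0$ single points, at distance $2$ from each other and from the rest. This preserves $\ell$ and the separation, and a solution of diversity greater than $\xi$ contains two inliers of the original instance.

\subsection{Sequential and multi-pass algorithms}

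\begin{theorem}\label{thm:lbmulti}
Beating $\rho$ requires $\Omega(n^2)$ distance evaluations, and $\Omega(n/p)$ bits in $p$ passes. For all $\alpha$ and $\beta$, the same bounds hold for computing $X_{out}$.
\end{theorem}
\begin{proof}
Let $\beta\ge\alpha^2$ and $z=2$. Take \emph{sites} at mutual distance $\alpha$, and two points $f,f'$ at distance $\alpha^2$ from each other and $1$ from the sites. An instance consists of $f$, $f'$ and copies of the sites.
\begin{itemize}
\item \emph{Type I: every site has at least two copies.} The outliers are $f$ and $f'$, with isolation $\alpha^2$, and $\ell=\alpha$.
\item \emph{Type II: exactly two sites have a single copy.} These are the outliers, with isolation $\alpha$. The points $f,f'$ have isolation $\alpha^2\le\beta$, and $\ell=1$.
\end{itemize}
Both types are separated. An algorithm that beats $1/\alpha$ outputs $f$ or $f'$ on Type~II and neither on Type~I, so it distinguishes the types.

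For streams we use Fact~\ref{fact:disj}. Each $i\in[N]$ has two sites. Each of them receives one copy unconditionally, one from the first player if $i\notin A$, and one from the second if $i\notin B$. The instance has Type~II exactly when $A\cap B\ne\varnothing$.

For distance evaluations, take points $x_1,\dots,x_N,y_1,\dots,y_N$ and a uniformly random permutation $\pi$. For Type~I, set $d(x_i,y_{\pi(i)})=\xi$ for all $i$, and set the other distances among these points to $\alpha$. For Type~II, reset one uniformly random matched pair to distance $\alpha$. Fix a deterministic algorithm that evaluates at most $t\le N^2/100$ distances, none twice, and let $j=\lceil N/10\rceil$. In the run on Type~I, the positions of the first $j$ answers equal to $\xi$ determine $j$ matched pairs. So the run finds $j$ matched pairs with probability at most
\[
\binom tj(N-j)^{-j}\le\Big(\frac{et}{j(N-j)}\Big)^j=o(1).
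\]
The two runs differ only if the first one finds the pair that is reset, which has probability at most $1/10+o(1)$. Distinguishing the types needs at least $1/3$. Randomized algorithms follow by averaging.

For arbitrary $\beta$, set $d(f,f')=\xi$ instead. Type~II is separated, and the isolation of a claimed outlier can be checked with $n$ evaluations or one pass. So computing $X_{out}$ distinguishes the types.

The bound for ratio $2$ is the standard one for the diameter, with $z_0=0$. Take doubled points $(i,\pm)$, with $d((i,+),(i,-))=1$ and all other distances $1/2$. The players insert $(i,+)$ for $i\in A$ and $(i,-)$ for $i\in B$. If the sets intersect, beating $2$ reveals the common element, which they can verify. For distance evaluations, hide one uniformly random pair at distance $1$ among $N$ doubled points otherwise at distance $1/2$. \qed
\end{proof}

\subsection{One-pass algorithms}

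The remaining instances consist of \emph{legs} $(i,w,\pm)$, with $i\in[N]$ and $w\in[q]$. The legs $(i,w,+)$ and $(i,w,-)$ are \emph{opposite}. Each leg has points at some given heights. The point at height $0$ is its \emph{root}, which is doubled, and the highest is its \emph{tip}. For a parameter $\tau>0$, the distance between points at heights $t$ and $t'$ is
\[
|t-t'|\ \text{ on the same leg},\quad t+t'+2\tau\ \text{ on opposite legs},\quad t+t'+\tau\ \text{ otherwise}.
\]
This is a metric, since it attaches segments to a space with distances in $\{\tau,2\tau\}$. The next lemma applies twice the usual information argument for the indexing problem (see, e.g., \cite{BJKS02}).

\begin{lemma}\label{lem:plant}
Let $M(u,v)$ be the state of an $s$-bit algorithm that has read a block determined by $u\in\Sigma^N$ and then a block determined by $v\in\Sigma^N$. Let $u$, $v$ and $I\in[N]$ be uniform and independent. Let $(P,P',Z)$ be any random triple independent of them, with each of $P,P'$ uniform on $\Sigma$. Obtain $u',v'$ from $u,v$ by setting $u'_I=P$ and $v'_I=P'$. Then $(M(u',v'),I,Z)$ and $(M(u,v),I,Z)$ are at total variation distance at most $2\sqrt{s/N}$.
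\end{lemma}
\begin{proof}
Fix the random bits of the algorithm, and let $\phi$ be any $s$-bit function on $\Sigma^N$. The coordinates of $u'$ are independent, so their mutual informations with $\phi(u')$ sum to at most $s$. Also, $I$ is independent of $u'$. By Pinsker's inequality, $(\phi(u'),I,P)$ is within $\sqrt{s/N}$ of the product distribution $(\phi(u),I,P)$.

Apply this to the state after the first block. Since $(P',Z)$ can be sampled given $P$, the triple $(M(u',v'),I,Z)$ is within $\sqrt{s/N}$ of $(M(u,v'),I,Z)$. Then fix $u$ and apply it to $M(u,\cdot)$, $v'$ and $P'$, sampling $Z$ given $P'$. \qed
\end{proof}

\begin{theorem}\label{thm:lbone}
Beating $\rho_1$ in one pass requires $\Omega(n)$ bits.
\end{theorem}
\begin{proof}
Let $z=2$ and $q=N^2$, and suppose that $s\le N/1000$. Draw $u,v\in[q]^N$, $I\in[N]$ and $P,Q\in[q]$ uniformly and independently. In the \emph{planted} case we then set $u_I=v_I=P$, and in the \emph{null} case we do not. The stream lists the roots of all legs $(i,u_i,+)$, then those of all legs $(i,v_i,-)$, and then a tail determined by $(I,P,Q)$. We call $(I,P,\pm)$ the $P$-legs and $(I,Q,\pm)$ the $Q$-legs.

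By Lemma~\ref{lem:plant}, an event determined by the output and $(I,P,Q)$ has probabilities within $0.07$ of each other in the two cases. With probability $1-O(1/N)$, no two independently drawn values for the same index $i$ coincide, and we describe the instances under this condition.

\emph{The bound $2/(1-2\beta)$.} Let $\tau=1/2-\beta$ and put the tips at height $\beta$. The tail lists the four tips of the $P$-legs and $Q$-legs in lexicographic order. In the planted case, the $Q$-tips have isolation $1/2\ge\alpha$, while the $P$-tips have isolation $\beta$ and are at distance $1$. So the instance is separated, with $\ell=1$. A solution of diversity greater than $\tau$ meets the $P$-legs and avoids the $Q$-legs. In the null case this event has probability at most $1/2$, by the symmetry between $P$ and $Q$. So the success probability in the planted case is at most $0.57+o(1)<2/3$.

\emph{The bound $1/(\alpha-\beta\gamma)$, for $\beta\ge\alpha^2$.} Here $\alpha\le\gamma\le2\alpha\le1$ and $\alpha\gamma\le\beta$. Let $\tau=\alpha-\beta\gamma$, put the tips at height $\beta\gamma$, and replace $d$ by the metric $\min\{d,\gamma\}$. Add two points $f,f'$ at distance $\alpha\gamma$ from each other and $1$ from the rest. The tail consists of $f$, $f'$ and the two $P$-tips.

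In the planted case, the tips have isolation $\beta\gamma$ and are at distance $\min\{2\alpha,\gamma\}=\gamma$. The outliers are $f$ and $f'$, and the instance is separated, with $\ell=\gamma$. In the null case, the tips have isolation $\alpha$, while $f$ and $f'$ have isolation $\alpha\gamma\le\beta$. The outliers are the tips, and the instance is separated, with $\ell=1$; moreover, all roots are within $\tau$ of one another. An algorithm that beats $1/\tau$ thus outputs $f$ or $f'$ with probability at least $2/3-o(1)$ in the null case, and at most $1/3+o(1)$ in the planted case, a contradiction. \qed
\end{proof}

\subsection{The role of randomness}

Against a deterministic algorithm, the input can advance in steps of length $\beta\ell$, each step starting from points the algorithm has forgotten.

\begin{theorem}\label{thm:lbdet}
A deterministic one-pass algorithm that beats $1/(\alpha-\beta)$ requires $\Omega(n)$ bits.
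\end{theorem}
\begin{proof}
Let $z_0=1$ and $\tau=\alpha-\beta$. Take a set $U_0$ of $N$ legs, no two opposite, with points at heights $0=t_0<t_1=\beta<\dots<t_J=(1-\tau)/2$, consecutive heights differing by at most $\beta$. Here $J$ is a constant, and $J\ge2$ because $\alpha+\beta<1$. The stream has blocks $0,\dots,J$, and block $j$ lists the points at height $t_j$ on a set of legs $A_j\subseteq U_j$.

Suppose that $s\le4^{-J}N/10$. We define the sets $U_j$ inductively, with $|U_j|\ge4^{-j}N$. Given the state before block $j$, some family $\mathcal F_j$ of at least $2^{|U_j|-s}\ge2^{0.9|U_j|}$ choices of $A_j$ leads to one and the same next state. Since $\sum_{i\le|U_j|/4}\binom{|U_j|}{i}\le2^{0.82|U_j|}$, Fact~\ref{fact:sauer} gives a set $U_{j+1}\subseteq U_j$ of size at least $|U_j|/4$ shattered by $\mathcal F_j$. All streams with $A_j\in\mathcal F_j$ for every $j$ produce the same output, and in such a stream we may prescribe each $A_j\cap U_{j+1}$ freely.

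We claim that for every leg $x\in U_1$, one of these streams is separated, has $\ell=1$, and has no inlier on $x$. Let $j^*\ge1$ be the largest $j\le J$ with $x\in U_j$. Pick $y\in U_{J+1}\setminus\{x\}$ and $j'\in\{1,2\}\setminus\{j^*\}$. For every $j$, choose $A_j\in\mathcal F_j$ with
\[
A_j\cap U_{j+1}=U_{j+1}\setminus\{x,y\}.
\]
Then $y$ is in no $A_j$, and $x$ can only be in $A_{j^*}$. If $x\notin A_{j^*}$, choose $A_{j'}$ again, now with $A_{j'}\cap U_{j'+1}=U_{j'+1}\setminus\{x\}$.

The legs $x$ and $y$ now carry exactly one point in total. Its height is at least $\beta$, so its isolation is at least $\beta+\tau=\alpha$. On any other leg, a point at height $t_{j+1}$ comes with the point at height $t_j$, because $A_{j+1}\subseteq U_{j+1}$. Roots are doubled, so all other points have isolation at most $\beta$. For large $N$, two further legs of $U_{J+1}$ carry their tips, so $\ell=1$. This proves the claim.

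The common output must therefore have diversity greater than $\tau$, so it contains a point of positive height, on some leg $x\in U_1$. That output is wrong on the stream given by the claim for $x$. \qed
\end{proof}

Finally, the memory cannot be logarithmic in $1/\delta$.

\begin{theorem}\label{thm:lbdelta}
Let $\alpha<1/2$, $z\ge3$, $\delta\le1/30$ and $\tau=\max\{1/2-2\beta,\,\alpha-\beta\}$, so that $1/\tau>2/(1-2\beta)$. Beating $1/\tau$ in one pass with probability $1-\delta$ requires $\Omega(z/\delta)$ bits, already on streams of length polynomial in $z/\delta$.
\end{theorem}
\begin{proof}
Let $N=\lfloor(z-2)/(20\delta)\rfloor$, which we may assume to be large, and suppose that $s\le N/400$. Take $N'=\lceil4N/\delta^2\rceil$ groups of legs, each indexed as before, with no opposite legs in different groups. Each leg has a root, a \emph{middle point} at height $\beta$, and a tip at height $1/2-\tau\in(\beta,2\beta]$.

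The second part of the stream lies in a uniformly random group $G$. It is the planted stream from the first bound of Theorem~\ref{thm:lbone}, with middle points in place of roots. Let $u,v$ be its vectors, and let $H$ be a uniformly random set of $z-2$ of their $2N-2$ unplanted coordinates. The first part lists the roots of $(i,u^g_i,+)$ for all $i$ and all groups $g$, and then those of $(i,v^g_i,-)$. Here $(u^G,v^G)$ is $(u,v)$ with the coordinates in $H$ drawn afresh, and the other vectors are uniform and independent. We choose $q$, polynomial in $z/\delta$, so that with probability $1-\delta$ no independently drawn values coincide.

In that case the instance is separated, with $\ell=1$. Its outliers are the two $Q$-tips and the middle points indexed by $H$, which lack their roots and have isolation at least $\beta+\tau\ge\alpha$. So, with probability at least $1-2\delta$, the output
\begin{enumerate}
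\item[(i)] contains no middle point indexed by $H$, and
\item[(ii)] either meets the $P$-legs and avoids the $Q$-legs, or contains one of the $2N-2$ unplanted middle points.
\end{enumerate}
Now replace the first part by an independent uniform one. By Lemma~\ref{lem:plant}, applied to the $N'$ groups with $\Sigma=[q]^N$, (i) and (ii) still hold together with probability at least $1-3\delta$. As in Theorem~\ref{thm:lbone}, the first alternative in (ii) now has probability at most $1/2+2\sqrt{s/N}\le0.6$. So the second has probability at least $0.3$. But given $I$, the set $H$ is now independent of the stream. Hence (i) fails with probability at least $0.3(z-2)/(2N-2)>3\delta$, a contradiction. \qed
\end{proof}

Theorems~\ref{thm:seq}--\ref{thm:lbone} determine the optimal ratios for all $0<\beta<\alpha\le1/2$. We have not determined the exact ratio of deterministic one-pass algorithms, nor whether the memory bounds are optimal in $k$ and $\varepsilon$.

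\end{document}
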